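# On Convex Optimization with Unlabeled and Shifted Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) stochastic convex optimization when the learner also holds public data that has no labels, comes from a different distribution, or both. For Lipschitz convex losses, we determine the optimal excess risk under zero-concentrated DP up to absolute constants, in all parameters. With enough public data, the dependence on the dimension is replaced by a logarithmic dependence on the number of labels and on the density ratio of the shift. Our algorithm runs in polynomial time. Optimal dimension-independent rates were previously known for generalized linear losses without shift (Ullah et al., 2024).

## 1 Introduction

In stochastic convex optimization (SCO), we receive $n$ independent examples $z_i=(x_i,y_i)$ from an unknown distribution $P$, together with a convex loss $\ell(w;z)$ on a domain $\mathcal W\subseteq\mathbb R^d$. We look for a $w$ with small risk $F(w):=\mathbb E_{z\sim P}\,\ell(w;z)$, and we call $F(w)-\min_{\mathcal W}F$ the excess risk. If the examples must be protected by $(\varepsilon,\delta)$-DP (Dwork et al., 2006), the optimal excess risk for Lipschitz losses is $\tilde\Theta\big(\frac1{\sqrt n}+\frac{\sqrt d}{\varepsilon n}\big)$ (Bassily et al., 2014, 2019; Feldman et al., 2020). This guarantee is vacuous once $d\ge\varepsilon^2n^2$.

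A common remedy is to bring in $m$ *public* examples, which need no protection. If they are labeled and drawn from $P$, combining the two sources gains little in the worst case: it is essentially optimal either to use only the public data or to treat all data as private (Ullah et al., 2024; Lowy et al., 2024). Public data, however, often lacks labels or describes a different population, and then it cannot be used alone. We model it as $m$ feature vectors drawn from a distribution $Q$. Throughout, $k$ is the number of labels and $C$ bounds the density ratio between the private feature distribution and $Q$. Labeled but shifted public data is the case $k=1$, since the label can be made part of $x$. Private examples are always protected in full, features included.

For generalized linear losses and $C=1$, Ullah et al. (2024) obtain the optimal dimension-independent excess risk $\tilde O\big(\frac1{\sqrt n}+\frac1{\sqrt{\varepsilon n}}\big)$ from $\tilde O(\varepsilon n)$ unlabeled examples. Their extension to other models requires bounded fat-shattering dimension. Block et al. (2024) allow a shift, but they also need a class of bounded complexity, and their private sample size is polynomial in $C$. General convex losses admit no dimension-independent complexity bound of this kind (Shalev-Shwartz et al., 2010; Feldman, 2016). On the negative side, Setlur et al. (2025) show that shifted public data does not complement private data in Gaussian mean estimation and regression. These results leave open how much unlabeled or shifted public data helps for general convex losses.

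### 1.1 Our Contributions

We answer this question. The bounds are cleanest for $\rho$-zero-concentrated DP ($\rho$-zCDP) with $\rho\le1$. Let $K:=1+\ln(Ck)$ and define

$$
\mathcal E_{\rm priv}:=\frac1n+\frac{d}{\rho n^2},\qquad 
\mathcal E_{\rm pub}:=\frac Cm+\frac{\sqrt{K/\rho}}{n},\qquad 
\mathcal E:=\min\{1,\mathcal E_{\rm priv},\mathcal E_{\rm pub}\}. \tag{1}
$$

The quantity $\mathcal E_{\rm priv}$ gives the known rate without public data. Our main result is that $\mathcal E_{\rm pub}$, which does not involve $d$, is also achievable.

**Theorem 1 (Informal; see Theorem 11).** *For every $G$-Lipschitz convex loss on a domain of radius $R$, there is a polynomial-time $\rho$-zCDP algorithm with expected excess risk $O(RG\sqrt{\mathcal E})$. In particular, its excess risk is*
$$
O\left(RG\cdot\left(\sqrt{\frac Cm}+\frac{\sqrt[4]{(1+\ln(Ck))/\rho}}{\sqrt n}\right)\right).
$$

**Theorem 2 (Informal; see Theorem 15).** *If $k\ge2$ or $C\ge2$, every $\rho$-zCDP algorithm has worst-case expected excess risk $\Omega(RG\sqrt{\mathcal E})$.*

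Thus, in high dimension, excess risk $\alpha RG$ takes $\Theta(C/\alpha^2)$ public examples and $\Theta(\sqrt{K/\rho}/\alpha^2)$ private examples. A shift costs a factor of $C$ in public data but only about $\sqrt{\ln C}$ in private data. For $k=2$ and $d\ge n^2$, neither source alone achieves excess risk $o(RG)$, while the two together do.

The strongly convex case is settled as well, with no smoothness assumption.

**Theorem 3 (Informal; see Theorems 12 and 15).** *If $k\ge2$ or $C\ge2$, the optimal expected excess risk for $G$-Lipschitz $\mu$-strongly convex losses is $\Theta(G^2\mathcal E/\mu)$.*

For $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/n$, the upper bounds hold with $\rho=\Theta(\varepsilon^2/\ln(1/\delta))$ and the lower bounds with $\rho=\varepsilon^2$. This leaves a gap of $\sqrt[4]{\ln(1/\delta)}$ in the dimension-independent convex rate. The upper bounds need only a second-moment bound on the density ratio. They also cover generalized linear losses with arbitrary label sets, where they recover the rate of Ullah et al. (2024) and extend it to shifted data.

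The upper bounds rest on a statement about Gaussian noise that does not mention privacy.

**Theorem 4 (Informal; see Theorem 9).** *Let $h_1,\dots,h_N$ be known $1$-Lipschitz convex functions and let $u$ be an unknown point. From one sample of $\mathcal N(u,\sigma^2I_d)$, one can efficiently compute $w$ with*
$$\mathbb E\max_{j\in[N]}\big(h_j(w)-h_j(u)\big)\le5\sigma\sqrt{1+\ln N}.$$

Returning the sample itself can lose about $\sigma\sqrt d$, even when $N=1$.

### 1.2 Technical Overview

**Denoising against Convex Tests.** Our starting point is the vector multiplicative weight update (MWU) of Ghazi et al. (2024), which extends that of Hardt and Rothblum (2010). In their semi-sensitive model, the features of the training examples are public. They keep a belief about the label of each example and update it using the inner product of each candidate gradient with a Gaussian-noised vector. Their key observation is that the noise may have a huge norm, since the update sees it only through these inner products.

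Their algorithm does not apply here, because its answers are combinations of gradients at the features of the private examples. We could move the beliefs to the public examples. But then the gradients of the two samples would have to agree at adaptively chosen points, which can fail for nonsmooth losses in high dimension.

We therefore also change which vector is noised. We add noise to a *model* $u$ trained on the private data, and we never release a private gradient. Each pair of a public example and a candidate label defines a convex test $h_j$. Convexity gives
$$h_j(w)-h_j(u)\le\langle\nabla h_j(w),w-u\rangle .$$
The right side is linear in $u$, so a noisy copy of $u$ estimates it with dimension-independent error. The MWU uses these estimates to put weight on the tests where the current $w$ may be worse than $u$. Meanwhile, $w$ takes gradient steps on the weighted tests. The average iterate is then nearly as good as $u$ under every labeling and every moderate reweighting of the public data.

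**From Denoising to Convex Optimization.** Among those labelings and reweightings is the correct one, namely the true labels with the true importance weights. The algorithm never learns it, but the analysis can use it. Its relative entropy to the uniform belief is about $\ln(Ck)$ at most, whatever $m$ is. For a strongly convex loss, it follows that the output is close to the population minimizer. The localization scheme of Feldman et al. (2020) converts this into a risk bound without losing logarithmic factors.

**Comparison to Previous Work.** Output perturbation is due to Chaudhuri et al. (2011). Transferring a private model through unlabeled public data is the approach of Papernot et al. (2017). Enumerating all labelings of a public sample (Beimel et al., 2013; Alon et al., 2019) can also remove the dimension, but takes exponential time. Subspace methods (Zhou et al., 2021; Kairouz et al., 2021) assume that the gradients are nearly low-rank.

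Private MWU has been run from a public or smooth prior for scalar queries (Haghtalab et al., 2020; Liu et al., 2021). The projection mechanism (Nikolov et al., 2013) also denoises a Gaussian release, but it needs the signal to lie in a known set of small Gaussian width; our $u$ is arbitrary. The goal of matching an unknown point on many convex functions at once appears in the work of Bousquet et al. (2019) on density estimation. Playing MWU against another no-regret learner goes back to Freund and Schapire (1999). To our knowledge, Theorem 4 and the rate $\mathcal E_{\rm pub}$ for general convex losses are new.

**Lower Bounds.** We reduce from mean estimation and use fingerprinting (Bun et al., 2014) with a Beta prior (Steinke and Ullman, 2017). Ullah et al. (2024) used fingerprinting for public data without shift. To obtain the dependence on $K$, we split the population into blocks with disjoint coordinates, as do Ghazi et al. (2024). Each example carries $\Theta(K)$ bits about which the public data says nothing.

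## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal W}$ for the projection onto $\mathcal W$. All domains are compact and convex, and all losses are measurable and integrable in the example.

### 2.1 Differential Privacy

Two inputs are *neighbors* if they have the same public data and differ in one private example $(x_i,y_i)$.

**Definition 5 (Dwork et al., 2006; Bun and Steinke, 2016).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in O]\le e^\varepsilon\Pr[\mathcal A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$. It is *$\rho$-zCDP* if, for all neighbors and all $\beta>1$, the order-$\beta$ Rényi divergence between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho\beta$.

**Lemma 6 (Bun and Steinke, 2016).**

1. *If $\|u(S)-u(S')\|\le\Delta$ for all neighbors, then releasing a sample of $\mathcal N(u(S),\frac{\Delta^2}{2\rho}I_d)$ is $\rho$-zCDP.*
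2. *$\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. It also implies that the KL divergence between outputs on neighbors is at most $\rho$.*
3. *If two distributions have density ratio in $[e^{-\varepsilon},e^{\varepsilon}]$, their KL divergence is at most $\varepsilon^2/2$.*

We also use that $\rho$-zCDP is preserved by post-processing, and by adaptively running $\rho$-zCDP algorithms on fixed disjoint parts of the private data.

### 2.2 Assumptions on the Loss and the Public Data

A convex function is called *$G$-Lipschitz* if we can evaluate, at every point of the domain, a subgradient of norm at most $G$. We denote this subgradient by $\nabla$. A function $f$ is *$\lambda$-strongly convex* if $f-\frac\lambda2\|\cdot\|^2$ is convex. The domain of an $L$-Lipschitz $\lambda$-strongly convex function has diameter at most $2L/\lambda$.

Our upper bounds use the label set only through the following property.

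**Definition 7.** A $G$-Lipschitz convex loss $\ell$ is *$k$-testable* if there are known $G$-Lipschitz convex functions $h_1(\cdot;x),\dots,h_k(\cdot;x)$ such that, for all $(x,y)$ and all $w,u\in\mathcal W$,
$$\ell(w;x,y)-\ell(u;x,y)\le\max_{b\in[k]}\big(h_b(w;x)-h_b(u;x)\big).$$

A loss with at most $k$ labels is $k$-testable, with $h_b=\ell(\cdot\,;\cdot,b)$. A generalized linear loss $\phi_y(\langle w,x\rangle)$, with $\|x\|\le1$ and each $\phi_y$ convex and $G$-Lipschitz, is $2$-testable for any label set: take the tests $\pm G\langle w,x\rangle$.

The public examples $x'_1,\dots,x'_m$ are drawn i.i.d. from $Q$, independently of the private data. Let $P_X$ be the feature marginal of $P$. We assume that $r:=dP_X/dQ$ exists and satisfies
$$\mathbb E_Q[r^2]\le C. \tag{2}$$
This holds whenever $r\le C$. We have $\mathbb E_Q[r]=1$, and Jensen's inequality gives $\mathbb E_Q[r\ln r]=\mathbb E_{P_X}[\ln r]\le\ln C$. The algorithm knows $C$, but it does not know $P$, $Q$ or $r$.

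### 2.3 Stability Bounds

Suppose that $\Phi,\Phi'$ are $\lambda$-strongly convex with minimizers $w,w'$, and that $\Phi-\Phi'$ is $\Lambda$-Lipschitz. Then $\lambda\|w-w'\|^2\le\Phi(w')-\Phi(w)+\Phi'(w)-\Phi'(w')\le\Lambda\|w-w'\|$, so
$$\|w-w'\|\le\Lambda/\lambda. \tag{3}$$

We need the standard stability argument (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010) in a form where the Lipschitz constant depends on the example.

**Lemma 8.** *Let $z_1,\dots,z_m$ be i.i.d., let $\psi(\cdot;z)$ be $\Lambda(z)$-Lipschitz, and let $\chi$ be a fixed function. Suppose that $\Phi:=\frac1m\sum_j\psi(\cdot;z_j)+\chi$ is always $\lambda$-strongly convex. Let $\hat w$ minimize $\Phi$, and let $w^*$ minimize $\bar\Phi:=\mathbb E\,\Phi$. Then both $\mathbb E[\bar\Phi(\hat w)-\bar\Phi(w^*)]$ and $\mathbb E[\Phi(w^*)-\Phi(\hat w)]$ are at most $2\,\mathbb E[\Lambda^2]/(\lambda m)$.*

*Proof.* Both quantities are nonnegative, and their sum is $\mathbb E[\bar\Phi(\hat w)-\Phi(\hat w)]$. Let $\hat w^{(j)}$ be the minimizer after $z_j$ is replaced by an independent copy $\tilde z_j$. It is independent of $z_j$ and has the same law as $\hat w$. By (3), the sum is therefore
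$$
\frac1m\sum_j\mathbb E\big[\psi(\hat w^{(j)};z_j)-\psi(\hat w;z_j)\big]\le\mathbb E\left[\Lambda(z_1)\cdot\frac{\Lambda(z_1)+\Lambda(\tilde z_1)}{\lambda m}\right]\le\frac{2\,\mathbb E[\Lambda^2]}{\lambda m}.\qquad\blacksquare
$$

## 3 Denoising against Convex Tests

In this section, $\mathcal W$ has diameter at most $D$, and $h_1,\dots,h_N$ are $L$-Lipschitz convex functions on $\mathcal W$. We observe $v\sim\mathcal N(u,\sigma^2I_d)$ for an unknown $u\in\mathcal W$. We bound an exponential moment of the errors, which will later let us pay a relative entropy in place of $\ln N$.

**Theorem 9.** *For every $s>0$ and $u\in\mathcal W$, Algorithm 1 runs for $T=\lceil D^2/\sigma^2\rceil$ rounds and returns $\bar w\in\mathcal W$ such that*
$$
\mathbb E\left[\frac1N\sum_{j\in[N]}\exp\left(\frac{s\,(h_j(\bar w)-h_j(u))}{L\sigma}\right)\right]\le e^{s+3s^2}.
$$

By Jensen's inequality, $\mathbb E\max_j(h_j(\bar w)-h_j(u))\le L\sigma(\frac{\ln N}s+1+3s)$. Taking $s=\sqrt{1+\ln N}$ gives Theorem 4.

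### 3.1 The Multiplicative Update

For now, suppose that we have $T$ observations $v_t=u+\zeta_t$, where $\zeta_1,\dots,\zeta_T$ are i.i.d. $\mathcal N(0,T\sigma^2I_d)$. Let $\eta:=2s/(L\sigma T)$ and let $p_1$ be uniform on $[N]$. Given a point $w_t$ and vectors $g_{t,1},\dots,g_{t,N}$, the update is
$$
p_{t+1}(j)\ \propto\ p_t(j)\cdot\exp\big(\eta\,\langle g_{t,j},\,w_t-v_t\rangle\big). \tag{4}
$$
We write $\bar g_t:=\sum_jp_t(j)g_{t,j}$. Ghazi et al. (2024) truncate the inner product in their update. We use the Gaussian moment generating function instead, so no truncation is needed.

**Lemma 10.** *Suppose that $w_t$ and the $g_{t,j}$ are determined by $\zeta_1,\dots,\zeta_{t-1}$, and that the following always hold:*

*(i) $\|g_{t,j}\|\le L$ and $\|w_t-u\|\le\sigma\sqrt T$ for all $t,j$;*

*(ii) $\sum_{t\in[T]}\langle\bar g_t,w_t-u\rangle\le L\sigma T$.*

*Then $\mathbb E\big[\frac1N\sum_j\exp\big(\frac\eta2\sum_t\langle g_{t,j},w_t-u\rangle\big)\big]\le e^{s+3s^2}$.*

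*Proof.* Let $a_{t,j}:=\langle g_{t,j},w_t-u\rangle$, $\bar a_t:=\langle\bar g_t,w_t-u\rangle$ and $e_{t,j}:=\langle g_{t,j},\zeta_t\rangle$. Let $\mathbb E_t$ denote expectation given $\zeta_1,\dots,\zeta_{t-1}$. Under this conditioning, $e_{t,j}$ is a centered Gaussian of variance at most $L^2\sigma^2T$, whatever the dimension. Hence
$$\mathbb E_t\,e^{\pm\eta e_{t,j}}\le e^{\eta^2L^2\sigma^2T/2}=e^{2s^2/T}. \tag{5}$$
By (i), $|a_{t,j}|\le L\sigma\sqrt T$, so Hoeffding's lemma gives
$$\sum_jp_t(j)\,e^{\eta a_{t,j}}\le e^{\eta\bar a_t+2s^2/T}. \tag{6}$$

Consider the potential $Z_t:=\frac1N\sum_j\exp\big(\eta\sum_{\tau\le t}(a_{\tau,j}-e_{\tau,j})\big)$, with $Z_0=1$. By (4), (5) and (6),
$$
\mathbb E_t\left[\frac{Z_t}{Z_{t-1}}\right]=\sum_jp_t(j)\,e^{\eta a_{t,j}}\;\mathbb E_t\,e^{-\eta e_{t,j}}\le e^{\eta\bar a_t+4s^2/T}.
$$
Thus $Z_t\exp(-\eta\sum_{\tau\le t}\bar a_\tau-4s^2t/T)$ is a supermartingale. By (ii), we always have $\eta\sum_t\bar a_t\le2s$, and so
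$$\mathbb E\,Z_T\le e^{2s+4s^2}.$$

It remains to remove the noise from the exponent. Let $Y:=\frac1N\sum_j\exp(\eta\sum_te_{t,j})$. Applying (5) $T$ times gives $\mathbb E\,Y\le e^{2s^2}$. By the Cauchy–Schwarz inequality, over both $j$ and the noise,
$$
\mathbb E\left[\frac1N\sum_je^{\frac\eta2\sum_ta_{t,j}}\right]\le\sqrt{\mathbb E\,Z_T\cdot\mathbb E\,Y}\le e^{s+3s^2}.\qquad\blacksquare
$$

### 3.2 The Algorithm

The algorithm splits the single observation $v$ into $T$ independent ones. It enforces condition (ii) by online gradient descent (Zinkevich, 2003).

> **Algorithm 1: Denoise**
>
> **Input:** observation $v$ and tests $h_1,\dots,h_N$. **Parameters:** $\sigma,s,L,D$.
>
> 1. Set $T=\lceil D^2/\sigma^2\rceil$, $\eta=2s/(L\sigma T)$ and $\gamma=\sigma/L$.
> 2. Draw $\omega_1,\dots,\omega_T$ i.i.d. from $\mathcal N(0,T\sigma^2I_d)$. Set $v_t=v+\omega_t-\frac1T\sum_\tau\omega_\tau$.
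> 3. Let $p_1$ be uniform on $[N]$, and let $w_1$ be a fixed point of $\mathcal W$.
> 4. For $t=1,\dots,T$:
>    - set $g_{t,j}=\nabla h_j(w_t)$ for all $j$, and $\bar g_t=\sum_jp_t(j)g_{t,j}$;
>    - set $w_{t+1}=\Pi_{\mathcal W}(w_t-\gamma\bar g_t)$;
>    - compute $p_{t+1}$ by (4).
> 5. Return $\bar w=\frac1T\sum_{t\in[T]}w_t$.

*Proof of Theorem 9.* The vectors $v_1,\dots,v_T$ are jointly Gaussian with mean $u$. The covariance of $v_t$ and $v_\tau$ is
$$\sigma^2I_d+T\sigma^2\big(\mathbf 1[t=\tau]-\tfrac1T\big)I_d=T\sigma^2\,\mathbf 1[t=\tau]\,I_d.$$
So the $\zeta_t:=v_t-u$ are distributed as in Section 3.1. Moreover, $w_t$ and $g_{t,j}$ depend only on $v_1,\dots,v_{t-1}$.

Condition (i) holds because $D\le\sigma\sqrt T$. For (ii), projection does not increase the distance to $u$, so
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\gamma\langle\bar g_t,w_t-u\rangle+\gamma^2L^2 .$$
Summing over $t$ gives $\sum_t\langle\bar g_t,w_t-u\rangle\le\frac{D^2}{2\gamma}+\frac{\gamma L^2T}2\le L\sigma T$.

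Finally, convexity gives $h_j(\bar w)-h_j(u)\le\frac1T\sum_t\langle g_{t,j},w_t-u\rangle$. Since $\eta T/2=s/(L\sigma)$, the theorem follows from Lemma 10. $\blacksquare$

## 4 From Denoising to Convex Optimization

We now prove the upper bounds. In both theorems, $\rho\in(0,1]$, the public data satisfies (2), and $\mathcal E$ is as in (1).

**Theorem 11.** *Let $\ell$ be convex, $G$-Lipschitz and $k$-testable, and let $\mathcal W$ lie in a ball of radius $R$. There is a $\rho$-zCDP algorithm with expected excess risk $O(RG\sqrt{\mathcal E})$.*

**Theorem 12.** *Let $\ell$ be $\mu$-strongly convex, $G$-Lipschitz and $k$-testable. There is a $\rho$-zCDP algorithm with expected excess risk $O(G^2\mathcal E/\mu)$.*

Both algorithms use $O(n^3+n^2mk)$ subgradient evaluations and $O(n^2)$ projections onto the intersection of $\mathcal W$ with a ball. For $\varepsilon\le1$ and $\delta\le1/2$, Lemma 6 shows that they are $(\varepsilon,\delta)$-DP when $\rho=\varepsilon^2/(9\ln(1/\delta))$.

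### 4.1 Locating a Strongly Convex Minimizer

The main step bounds the distance to the population minimizer. Part (b) below is ordinary output perturbation. We include it so that one proof covers all of (1).

**Lemma 13.** *Let $f$ be a $\lambda$-strongly convex, $L$-Lipschitz, $k$-testable loss, and let $w^*$ minimize its risk $F$. There are $\rho$-zCDP algorithms with the following guarantees on their output $w$:*

*(a) with $n$ private and $m$ public examples, $\mathbb E\|w-w^*\|^2\le304\,\frac{L^2}{\lambda^2}\,\mathcal E_{\rm pub}$;*

*(b) with $n$ private examples only, $\mathbb E\|w-w^*\|^2\le8\,\frac{L^2}{\lambda^2}\,\mathcal E_{\rm priv}$.*

*Proof.* Compute a point $u\in\mathcal W$ within distance $L/(\lambda n)$ of the minimizer of the empirical risk on the private data. For this, $4n^2$ steps of the deterministic subgradient method suffice, since its error after $t$ steps is at most $2L^2/(\lambda(t+1))$ (Bubeck, 2015, Theorem 3.9). Draw
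$$v\sim\mathcal N(u,\sigma^2I_d),\qquad\text{where }\sigma^2:=\frac{8L^2}{\lambda^2n^2\rho}.$$
For (a), run Algorithm 1 on $v$ and the $N=mk$ tests $h_b(\cdot;x'_j)$, with $s=\sqrt K$ and $D=2L/\lambda$. This takes $T=\lceil\rho n^2/2\rceil$ rounds. For (b), return $\Pi_{\mathcal W}(v)$.

**Privacy Analysis.** By (3), the empirical minimizer has sensitivity at most $2L/(\lambda n)$. So $u$ has sensitivity at most $4L/(\lambda n)$, and $v$ is $\rho$-zCDP by Lemma 6. Both outputs are computed from $v$ and the public data alone.

**Utility Analysis.** Lemma 8 and the choice of $u$ give
$$\mathbb E[F(u)-F(w^*)]\le\frac{3L^2}{\lambda n}. \tag{7}$$
By strong convexity, $\mathbb E\|v-w^*\|^2\le\frac{6L^2}{\lambda^2n}+d\sigma^2$, which proves (b).

We turn to (a). For the analysis only, give each public example a label $y'_j$ drawn from the conditional law of $P$ given $x'_j$. Put $z'_j=(x'_j,y'_j)$ and $r_j=r(x'_j)$, and define
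$$F'(\cdot):=\frac1m\sum_{j\in[m]}r_j\,f(\cdot\,;z'_j).$$
At every fixed point, $F'$ is an unbiased estimate of $F$.

*Step 1: $w$ is nearly as good as $w^*$ for $F'$.* Let
$$\Delta_j:=\max_{b\in[k]}\big(h_b(w;x'_j)-h_b(u;x'_j)\big),\qquad X_j:=\frac{s\Delta_j}{L\sigma}-s-3s^2-\ln k.$$
Apply Theorem 9 conditionally on both datasets. Bounding each maximum over $b$ by a sum, we get $\mathbb E[\frac1m\sum_je^{X_j}]\le1$. The inequality $rX\le r\ln r-r+e^X$ holds for all $r\ge0$ and $X\in\mathbb R$. Hence
$$\mathbb E\Big[\frac1m\sum_jr_jX_j\Big]\le\ln C-1+1=\ln C.$$
By Definition 7, $F'(w)-F'(u)\le\frac1m\sum_jr_j\Delta_j$. Using $\mathbb E\,r_j=1$ and $s=\sqrt K\ge1$, we obtain
$$\mathbb E[F'(w)-F'(u)]\le L\sigma\Big(\frac{\ln(Ck)}s+1+3s\Big)\le5L\sigma\sqrt K.$$
The point $u$ is independent of the public data, so $\mathbb E[F'(u)-F'(w^*)]$ equals the left side of (7). Since $K/\rho\ge1$ and $5\sqrt8+3\le18$,
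$$\mathbb E[F'(w)-F'(w^*)]\le\frac{18L^2}{\lambda}\cdot\frac{\sqrt{K/\rho}}n. \tag{8}$$

*Step 2: from $F'$ to distance.* The average weight $\bar r:=\frac1m\sum_jr_j$ may be less than $1$, so $F'$ need not be $\lambda$-strongly convex. To correct for this, let $\chi:=\frac\lambda2\|\cdot-w^*\|^2$ and
$$\Phi:=F'+(1-\bar r)\chi=\frac1m\sum_jr_j\big(f(\cdot\,;z'_j)-\chi\big)+\chi .$$
Each $f(\cdot;z)-\chi$ is convex, and it is $3L$-Lipschitz because the diameter is at most $2L/\lambda$. So $\Phi$ is $\lambda$-strongly convex, and $\mathbb E\,\Phi=F$. Let $\hat w$ minimize $\Phi$. Lemma 8 with $\Lambda=3Lr$ gives
$$\mathbb E[\Phi(w^*)-\Phi(\hat w)]\le\frac{18L^2C}{\lambda m}. \tag{9}$$
By the triangle inequality and strong convexity,
$$
\begin{aligned}
\tfrac\lambda4\|w-w^*\|^2&\le\tfrac\lambda2\|w-\hat w\|^2+\tfrac\lambda2\|w^*-\hat w\|^2\\
&\le\Phi(w)+\Phi(w^*)-2\Phi(\hat w)\\
&=F'(w)-F'(w^*)+(1-\bar r)\chi(w)+2\big(\Phi(w^*)-\Phi(\hat w)\big).
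\end{aligned}
$$
The diameter bound also gives
$$(1-\bar r)\chi(w)\le|1-\bar r|\,L\|w-w^*\|\le\tfrac\lambda8\|w-w^*\|^2+\tfrac{2L^2}\lambda(1-\bar r)^2 .$$
By (2), $\mathbb E(1-\bar r)^2\le C/m$. Taking expectations and applying (8) and (9),
$$\frac\lambda8\,\mathbb E\|w-w^*\|^2\le\frac{L^2}\lambda\left(\frac{18\sqrt{K/\rho}}n+\frac{38\,C}m\right)\le\frac{38L^2}\lambda\,\mathcal E_{\rm pub}.\qquad\blacksquare$$

### 4.2 Excess Risk via Localization

We now apply Lemma 13 with growing regularization, following Feldman et al. (2020). There are two cases:

- If $\mathcal E_{\rm pub}\le\mathcal E_{\rm priv}$, we always use part (a), and we set $M:=\min\{m,n\}$.
- Otherwise we always use part (b), and we set $M:=n$.

In both cases $\mathcal E\ge1/M$. Every point of $\mathcal W$ has excess risk at most $2RG$, and at most $2G^2/\mu$ in the strongly convex case. We may therefore assume that $\mathcal E\le1/4$, which implies $M\ge4$.

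**Lemma 14.** *Let $\ell$ be convex, $G$-Lipschitz and $k$-testable, and let $w^*$ minimize its risk $F$. For $M\ge2$, $w_0\in\mathcal W$ and $\lambda>0$, there is a $\rho$-zCDP algorithm with expected excess risk at most*
$$4\lambda\|w_0-w^*\|^2+O\Big(\frac{G^2}{\lambda}\cdot\min\{\mathcal E_{\rm pub},\mathcal E_{\rm priv}\}\Big).$$

*Proof.* Write $\mathcal E':=\min\{\mathcal E_{\rm pub},\mathcal E_{\rm priv}\}\ge1/M$, and let $I=\lfloor\log_2M\rfloor$. For $i=1,\dots,I$, set $\lambda_i=8^i\lambda$ and
$$f_i(w;z):=\ell(w;z)+\tfrac{\lambda_i}2\|w-w_{i-1}\|^2,\qquad\mathcal W_i:=\{w\in\mathcal W:\|w-w_{i-1}\|\le G/\lambda_i\}.$$
On $\mathcal W_i$, the loss $f_i$ is $\lambda_i$-strongly convex and $2G$-Lipschitz. It is also $k$-testable, since we can add the same quadratic to every test.

Let $w_i$ be the output of Lemma 13 for $f_i$ on $\mathcal W_i$. We use $\lfloor n/2^i\rfloor$ fresh private examples and, in case (a), $\lfloor m/2^i\rfloor$ fresh public examples. The algorithm returns $w_I$. The phases use disjoint private data, so it is $\rho$-zCDP.

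Let $w_i^*$ minimize $F+\frac{\lambda_i}2\|\cdot-w_{i-1}\|^2$ over $\mathcal W$, and let $w_0^*:=w^*$. By (3), $w^*_i\in\mathcal W_i$. In phase $i$, the sample sizes are at least a $2^{-i-1}$ fraction of the totals, which increases the bound of Lemma 13 by a factor of at most $4^{i+1}$. Applying that lemma conditionally on $w_{i-1}$ gives, for an absolute constant $c$,
$$\mathbb E\|w_i-w_i^*\|^2\le\frac{c\,G^2\mathcal E'}{16^i\lambda^2}\qquad(i\ge1). \tag{10}$$

The optimality of $w^*_i$ gives $F(w_i^*)\le F(w_{i-1}^*)+\frac{\lambda_i}2\|w^*_{i-1}-w_{i-1}\|^2$. Summing over $i$,
$$F(w_I)-F(w^*)\le4\lambda\|w_0-w^*\|^2+\sum_{i=1}^{I-1}4\cdot8^i\lambda\,\|w_i-w_i^*\|^2+G\|w_I-w_I^*\|.$$
By (10), the middle sum has expectation at most $4cG^2\mathcal E'/\lambda$. The last term has expectation at most $4^{-I}G^2\sqrt{c\,\mathcal E'}/\lambda$, and $4^{-I}\le4/M^2\le4\sqrt{\mathcal E'}$. $\blacksquare$

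*Proof of Theorem 11.* Apply Lemma 14 with any $w_0\in\mathcal W$ and $\lambda=G\sqrt{\mathcal E}/R$. $\blacksquare$

*Proof of Theorem 12.* Split the data into two halves, which changes the quantities in (1) by constant factors. On the first half, apply Lemma 13 to $\ell$ itself. This yields $w_0$ with $\mathbb E\|w_0-w^*\|^2=O(G^2\mathcal E/\mu^2)$. On the second half, apply Lemma 14 with this $w_0$ and $\lambda=\mu$. $\blacksquare$

## 5 Conclusion and Open Questions

We determined the optimal excess risk of zCDP convex optimization with unlabeled or shifted public data. The algorithm is output perturbation followed by a denoising step, which runs vector multiplicative weights on the public examples.

For $(\varepsilon,\delta)$-DP, our bounds do not determine the dependence on $\ln(1/\delta)$. The denoiser relies on Gaussian noise, so the optimal rate under pure DP also remains open. Finally, it would be useful to reach the same rates with a number of gradient evaluations that is nearly linear in $n+mk$.

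## Appendix A: Excess Risk Lower Bound

In this appendix, an algorithm is called *private* if it is either $\rho$-zCDP or $(\sqrt\rho,\delta)$-DP with $\delta\le1/n$. In the first case we set $\delta=0$.

**Theorem 15.** *Let $n,m,d,k\in\mathbb N$, $C\ge1$ and $\rho\in(0,1]$, with $\max\{k,C\}\ge2$.*

*(a) For all $R,G>0$, there is a $G$-Lipschitz linear loss on the radius-$R$ ball of $\mathbb R^d$, with at most $k$ labels, for which every private algorithm has expected excess risk $\Omega(RG\sqrt{\mathcal E})$ on some pair $(P,Q)$ with $dP_X/dQ\le C$.*

*(b) For all $\mu,G>0$, the same holds for a $G$-Lipschitz $\mu$-strongly convex loss, with the bound $\Omega(G^2\mathcal E/\mu)$.*

### A.1 Correlation with One Example

**Lemma 16.** *Let $\xi\in\{\pm1\}^q$ have independent coordinates and mean $\theta$. Let $W\in\mathbb R^q$, with $\|W\|\le1$, be the output of a private algorithm whose input is the single example $\xi$. Then*
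$$\mathbb E\langle W,\xi-\theta\rangle\le\sqrt{2\rho\,\mathbb E\|W\|^2}+4\delta\sqrt q.$$

*Proof.* Let $\pi_0$ be the law of $\xi$, and let $\pi_W$ be its conditional law given $W$. The left side equals $\mathbb E\langle W,\operatorname{mean}(\pi_W)-\theta\rangle$. Since $\pi_0$ is a product measure, $\mathrm{KL}(\pi\|\pi_0)$ is at least the sum of the KL divergences of the marginals. Pinsker's inequality in each coordinate then gives, for every $\pi$,
$$\|\operatorname{mean}(\pi)-\theta\|^2\le2\,\mathrm{KL}(\pi\|\pi_0). \tag{11}$$

Under $\rho$-zCDP, we have $\mathbb E\,\mathrm{KL}(\pi_W\|\pi_0)=I(\xi;W)\le\rho$, by Lemma 6 and the convexity of KL divergence. The claim follows from (11) and Cauchy–Schwarz.

Under $(\varepsilon,\delta)$-DP with $\varepsilon=\sqrt\rho$, let
$$\tau_W:=\sum_\xi\big(\pi_W(\xi)-e^\varepsilon\pi_0(\xi)\big)_++\sum_\xi\big(e^{-\varepsilon}\pi_0(\xi)-\pi_W(\xi)\big)_+ .$$
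The law of $W$ given any $\xi$ and the unconditional law of $W$ satisfy the DP inequality in both directions. By Bayes' rule, each of the two sums therefore has expectation at most $\delta$.

Clip $\pi_W$ pointwise to $[e^{-\varepsilon}\pi_0,e^\varepsilon\pi_0]$, and then restore total mass $1$ within these bounds. The resulting distribution $\tilde\pi$ satisfies $\|\tilde\pi-\pi_W\|_1\le2\tau_W$. By Lemma 6, $\mathrm{KL}(\tilde\pi\|\pi_0)\le\varepsilon^2/2$. So (11) gives $\|\operatorname{mean}(\pi_W)-\theta\|\le\varepsilon+2\tau_W\sqrt q$. Multiplying by $\|W\|\le1$ and taking expectations proves the claim. $\blacksquare$

### A.2 The Hard Instances

The construction has parameters $B,q\in\mathbb N$ with $Bq\le d$, a probability $p\in[1/n,1/B]$, and a real $a\ge1$. Draw $\theta=(\theta_1,\dots,\theta_B)\in([-1,1]^q)^B$ with independent entries, each distributed as $2\,\mathrm{Beta}(a,a)-1$.

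An example from $P$ is a pair $(b,\xi)$. The block $b$ takes each value in $[B]$ with probability $p$, and it is $0$ otherwise. Given $b$, the string $\xi\in\{\pm1\}^q$ has independent coordinates with mean $\theta_b$, where $\theta_0:=0$. Let $\varphi(b,\xi)\in\mathbb R^{Bq}\subseteq\mathbb R^d$ equal $\xi/\sqrt q$ in block $b$ and zero elsewhere, with $\varphi(0,\xi):=0$. Then $\|\varphi\|\le1$, and
$$\nu:=\mathbb E_P\,\varphi=p\,\theta/\sqrt q.$$

We use two kinds of public data.

- **Uninformative.** Here $q\le q_0:=\lfloor\log_2k\rfloor+\lfloor\log_2C\rfloor$. At most $\lfloor\log_2k\rfloor$ bits of $\xi$ form the label. The block and the remaining bits, at most $\lfloor\log_2C\rfloor$ of them, form the features. Under $Q$, the block has the same law as under $P$ and the bits are uniform. So $dP_X/dQ\le C$, and $Q$ does not depend on $\theta$.
- **Diluted.** Here $B=p=1$ and there is a single label. A public example is drawn from $P$ with probability $1/C$. Otherwise it has $b=0$ and uniform bits. Again $dP_X/dQ\le C$.

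Since $\max\{k,C\}\ge2$, we have $q_0\ge1$ and $q_0\ge K/4$.

**Lemma 17.** *For some choice of the parameters and of the kind of public data, every private algorithm with output $\|w\|\le1$ satisfies $\mathbb E[\|\nu\|-\langle w,\nu\rangle]=\Omega(\sqrt{\mathcal E})$.*

*Proof.* Call an example *informative* if its bits were drawn with mean $\theta_b$ for some $b\ge1$. Let $w_b$ denote block $b$ of $w$, and define
$$\Gamma:=\frac1{\sqrt{Bq}}\;\mathbb E\sum_{\text{informative }(b,\xi)}\langle w_b,\xi-\theta_b\rangle .$$

Suppose that block $b$ has $N$ informative examples, whose strings sum to $S$. By conjugacy of the Beta prior, the posterior mean of $\theta_b$ given all the data is $S/(N+2a)$. Hence $2a\theta_b$ and $S-N\theta_b$ have the same posterior mean. Given the data, $w$ is independent of $\theta$. Summing over the blocks, we get $2a\,\mathbb E\langle w,\theta\rangle=\sqrt{Bq}\,\Gamma$, that is,
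$$\mathbb E\langle w,\nu\rangle=\frac{p\sqrt B}{2a}\,\Gamma.$$

Each entry $t$ of $\theta$ has $\mathbb E\,t^2=\frac1{2a+1}$ and $\mathbb E\,t^4=\frac3{(2a+1)(2a+3)}$. Hölder's inequality gives $\mathbb E|t|\ge(\mathbb E\,t^2)^{3/2}/(\mathbb E\,t^4)^{1/2}\ge\frac1{3\sqrt a}$. By Jensen's inequality, $\mathbb E\|\nu\|\ge\frac{p\sqrt B}{3\sqrt a}$. Therefore
$$\Gamma\le\frac{\sqrt a}3\quad\Longrightarrow\quad\mathbb E\big[\|\nu\|-\langle w,\nu\rangle\big]\ge\frac{p\sqrt B}{6\sqrt a}. \tag{12}$$

Next we bound the contribution of the private examples to $\Gamma$. Condition on $\theta$ and on the blocks of all examples, and let $N_b$ be the number of private examples in block $b$. Apply Lemma 16 to each informative private example, treating all other examples as internal randomness. Using Cauchy–Schwarz, $\sum_b\|w_b\|^2\le1$ and $n\delta\le1$, the private terms sum to at most
$$\sum_{b\in[B]}N_b\sqrt{2\rho\,\mathbb E\|w_b\|^2}+4n\delta\sqrt q\le\sqrt{2\rho\textstyle\sum_bN_b^2}+4\sqrt q.$$
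Since $np\ge1$, we have $\mathbb E\,N_b^2\le2(np)^2$. So the private examples contribute at most
$$2np\sqrt{\rho/q}+4 \tag{13}$$
to $\Gamma$. We now make three choices of parameters.

*Sampling error.* Take uninformative public data, $B=p=q=1$ and $a=9n$. Then $\Gamma\le\mathbb E|\sum_i(\xi_i-\theta)|\le\sqrt n$. By (12), we get the bound $\Omega(\alpha_0)$, where $\alpha_0:=1/\sqrt n$.

*Too few public examples.* Take diluted public data and $q=d$. There are $m/C$ informative public examples in expectation. They contribute at most $\mathbb E\|\sum(\xi-\theta)\|/\sqrt d\le\sqrt{m/C}$ to $\Gamma$. By (13), we may apply (12) with $\sqrt a=3(\sqrt{m/C}+2n\sqrt{\rho/d}+4)$. This gives the bound $\Omega(\alpha_1)$, where
$$\alpha_1:=\min\Big\{1,\ \frac{\sqrt d}{n\sqrt\rho},\ \sqrt{\frac Cm}\Big\}.$$

*Too few private examples.* Take uninformative public data and
$$q=\min\{d,q_0\},\qquad p=\min\Big\{1,\frac{\sqrt{q/\rho}}n\Big\},\qquad B=\min\{\lfloor d/q\rfloor,\lfloor1/p\rfloor\}.$$
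By (13), $\Gamma\le6$, so (12) applies with $a=324$. The resulting bound is $\Omega(p\sqrt B)=\Omega(\min\{p\sqrt{d/q},\sqrt p\})$. We claim that this is $\Omega(\alpha_2)$, where
$$\alpha_2:=\min\Big\{1,\ \frac{\sqrt d}{n\sqrt\rho},\ \frac{\sqrt[4]{K/\rho}}{\sqrt n}\Big\}.$$
If $p=1$, the bound is $\Omega(1)$. If $p<1$, then $p\sqrt{d/q}=\sqrt d/(n\sqrt\rho)$. When $q=d$, this is the smaller of the two terms. When $q=q_0$, the other term is $\sqrt p=\Omega(\sqrt[4]{K/\rho}/\sqrt n)$. This proves the claim.

Finally, $\sqrt{\mathcal E}\le\alpha_0+\alpha_1+\alpha_2$. Indeed, if either minimum is attained by one of its first two entries, this follows from $\mathcal E\le\min\{1,\mathcal E_{\rm priv}\}$. Otherwise, $\alpha_1+\alpha_2\ge\sqrt{\mathcal E_{\rm pub}}$. The best of the three choices therefore proves the lemma. $\blacksquare$

### A.3 Convex and Strongly Convex Cases

*Proof of Theorem 15.* We use the instance from Lemma 17. It suffices to bound the excess risk on average over $\theta$.

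For (a), let $\ell(w;z)=-G\langle w,\varphi(z)\rangle$ on the ball of radius $R$. The excess risk of $w$ is $RG(\|\nu\|-\langle w/R,\nu\rangle)$. By Lemma 17, its expectation is $\Omega(RG\sqrt{\mathcal E})$.

For (b), let $R=G/(2\mu)$ and $\ell(w;z)=\frac\mu2\|w-R\varphi(z)\|^2$ on the ball of radius $R$. This loss is $G$-Lipschitz and $\mu$-strongly convex. The excess risk of $w$ is $\frac{\mu R^2}2e^2$, where $e:=\|w/R-\nu\|$.

Let $\hat w=w/\|w\|$, with $\hat w=0$ if $w=0$. Then $\|\nu\|\le\|w/R\|+e$ and $\langle\hat w,\nu\rangle\ge\|w/R\|-e$, so $\|\nu\|-\langle\hat w,\nu\rangle\le2e$. Applying Lemma 17 to $\hat w$ gives $\mathbb E\,e=\Omega(\sqrt{\mathcal E})$. By Jensen's inequality, the expected excess risk is $\Omega(\mu R^2\mathcal E)=\Omega(G^2\mathcal E/\mu)$. $\blacksquare$
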